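# Adam Selects the Bandwidth of Adaptive and Implicit Regularization for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive and implicit regularization (AIR) completes a matrix while learning the graph in a Dirichlet energy. AIR has been analyzed under gradient flow, but it is trained with Adam. This paper determines which graph Adam learns in the limit of small learning rate. For a fixed matrix we solve the dynamics in closed form. After a finite time the graph changes only by a scalar factor, and its bias–variance criterion is within a sharp factor 3 of the optimum. We then train the matrix and its row graph jointly on noisy data with a small constant fraction of missing entries. For $m$ sufficiently long rows of intrinsic dimension $d$ and noise variance $\sigma^2$, the squared error reaches the minimax order $(\sigma^2/m)^{2/(d+2)}$ and stays there. Neither $d$, $\sigma$, nor a stopping time is supplied. Gradient flow on the same loss has error bounded below at all times.

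## 1 Introduction

Many matrix completion methods fill an entry by averaging over similar rows. Their accuracy depends on a bandwidth: a wide neighborhood causes bias, and a narrow one fails to average out the noise. Li, Sun, Wang and Wang [1] proposed AIR, which learns the similarity graph by minimizing a Dirichlet energy together with the data fit. AIR has no bandwidth parameter, and no term in its loss penalizes small neighborhoods. Nevertheless, the experiments in [1] show no over-fitting, even without early stopping.

This paper asks which kernel and bandwidth AIR arrives at when it is trained with Adam, as in those experiments. We find the kernel exactly, see Theorem 1. It balances bias against variance for every configuration of rows, see Theorem 2. The balance comes from the diagonal of the adjacency matrix, although that diagonal cancels in the Laplacian. The same mechanism gives the minimax rate when the matrix and the graph are trained together, see Theorem 3. Gradient flow is inconsistent on the same data, see Theorem 4.

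Section 2 reviews earlier work, and Section 3 specifies the model. Section 4 contains the results and the short proofs, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Preliminary

### 2.1 Related works

#### 2.1.1 Learned Dirichlet energy

The authors of [1] study the gradient flow of the graph with the matrix held fixed, and identify its limit. That limit connects only identical rows, so for noisy data the limiting Laplacian is zero. It does not reveal the relative edge weights, which determine the completion. Li, Wang and Meng [2] generate the graph with a small neural network, again trained by Adam. Neither work bounds the completion error.

#### 2.1.2 Neighborhood methods and bandwidth selection

The minimax squared error for Lipschitz regression from $m$ points in dimension $d$ is of order $m^{-2/(d+2)}$ [3, 4]. Nearest neighbor matrix completion with tuned neighborhoods is analyzed in [5]. Anava and Levy [6] choose neighbor weights by minimizing an explicit bias–variance bound. Sadhukhan, Paul and Dwivedi [7] do so for matrix completion and obtain the above rate when the rows are long enough. Their method takes an estimate of $\sigma^2$ as input to this minimization, and their analysis treats $\sigma^2$ as known.

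Our criterion in Theorem 2 is of the same type as theirs. The new point is that AIR nearly minimizes it without forming it or estimating $\sigma^2$.

#### 2.1.3 Adam and sign descent

The connection between Adam [8] and sign descent is well established [9, 10]. Xie and Li [11] bound the average size of Adam's steps, and we use their argument in Appendix A. Benhaim, Bach and Kunstner [12] compare the speeds of sign descent and gradient descent for a softmax with cross-entropy loss. Vasudeva et al. [13] show that Adam and gradient descent can select different predictors in two-layer networks. Our setting is a softmax with a linear loss, and the separation concerns a nonparametric estimation rate.

### 2.2 Does the optimizer matter: Gradient flow or Adam

Theorem 2 and Corollary 1 of [1] assert that the regularizer $R$ vanishes exponentially under gradient flow. This rate cannot hold. By (2) below, the parameters of the graph move at speed $O(R)$. If $R$ were integrable, they would converge, and $R$ would have a positive limit unless all rows were equal. The known rate for gradient descent on a softmax with a linear loss is $1/t$ [14]. We will see that Adam does give exponential decay, and that it also learns a different graph.

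### 2.3 Notations

For $X\in\mathbb R^{m\times n}$ with $m\ge2$, $X_i$ is the $i$-th row. Rows carry the normalized inner product $\langle u,v\rangle=\frac1n\sum_ku_kv_k$ and its norm $\|\cdot\|$. The largest absolute entry is $\|\cdot\|_\infty$, the entrywise product is $\odot$, and $x_+=\max\{x,0\}$. The letter $e$ denotes an ordered pair $(i,j)$ of rows, and $\sum_e$ includes the pairs with $i=j$. A pair with $i\ne j$ is an *edge*. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $d$ and $K$ from Assumption 2.

## 3 AIR Trained with Adam

### 3.1 The model

For $W\in\mathbb R^{m\times m}$, let

$$P=\frac{\exp(W)}{\mathbf 1^\top\exp(W)\mathbf 1},\qquad A=P+P^\top,\qquad L=\operatorname{diag}(A\mathbf 1)-A,$$

with the entrywise exponential. This is the parameterization analyzed in [1, Appendix B]. Equation (2) of [1] instead prints $\exp(W+W^\top)$ in the numerator of $A$; we do not treat that unnormalized variant.

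Set $q_{ij}=\|X_i-X_j\|^2$ and $R=\sum_eP_eq_e$, so that $\operatorname{tr}(X^\top LX)=nR$. Let $\chi_{ik}=1$ if the entry $Y_{ik}$ is missing, and $\chi_{ik}=0$ otherwise. AIR with depth one and the row regularizer minimizes

$$\mathcal L(X,W)=\frac12\sum_{i,k}(1-\chi_{ik})(X_{ik}-Y_{ik})^2+\lambda\operatorname{tr}(X^\top LX).\tag{1}$$

The degrees $a_i=\sum_{j\ne i}A_{ij}$ satisfy $a_i\le1$ and $\sum_ia_i\le2$. The *neighbor weights* are $\pi_{ij}=A_{ij}/a_i$ for $j\ne i$, with $\pi_{ii}=0$. Differentiation gives

$$\frac{\partial\mathcal L}{\partial W_e}=\lambda nP_e(q_e-R),\qquad
\frac{\partial\mathcal L}{\partial X_{ik}}=(1-\chi_{ik})(X_{ik}-Y_{ik})+2\lambda a_i\Big(X_{ik}-\sum_j\pi_{ij}X_{jk}\Big).\tag{2}$$

### 3.2 The small-step limit of Adam

A curve $x(t)$, $t\geq 0$, is a *sign flow* of $\mathcal L$ if each coordinate $x_a$ is 1-Lipschitz and

$$\dot x_a=-\operatorname{sign}\partial_a\mathcal L(x)\quad\text{for almost every }t\text{ with }\partial_a\mathcal L(x(t))\ne0.$$

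The loss is nonincreasing along a sign flow.

**Proposition 1.** *Run full-batch Adam on a $C^1$ loss from a fixed point, with fixed $0\le\beta_1\le\beta_2<1$, learning rate $\eta$ and stability constant $\epsilon$. Place the $N$-th iterate at time $N\eta$ and interpolate linearly. Every sequence of runs with $\eta\to0$, $\epsilon\to0$ and $\eta\log(1/\epsilon)\to0$ has a subsequence converging to a sign flow, uniformly on bounded time intervals.*

*Proof.* See Appendix A. ∎

Our theorems cover every sign flow with the stated initialization. They therefore cover every such limit of Adam.

### 3.3 Noisy data with low-dimensional rows

**Assumption 1.** The entries $Y_{ik}\in[0,1]$ are independent, with means $X^*_{ik}$ and common variance $\sigma^2>0$. The $\chi_{ik}$ are independent Bernoulli variables with mean $p>0$, independent of $Y$.

Write $\rho_{ij}=\|X_i^*-X_j^*\|\le1$ and $N_i(r)=\#\{j:\rho_{ij}\le r\}$.

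**Assumption 2.** There are $d\ge0$ and $K\ge1$ such that, with $h_*=(\sigma^2/m)^{1/(d+2)}$,

- (a) $m^{-2}\sum_e\rho_e^2\ge1/K$;
- (b) $K^{-1}mr^d\le N_i(r)\le Kmr^d$ for all $i$ and all $h_*\le r\le1$.

Part (a) says that the rows are not all nearly equal. Part (b) holds when the rows are a bi-Lipschitz image of a fine grid in $[0,1]^d$. The case $d=0$ covers a bounded number of groups of identical rows with comparable sizes. The upper bound in (b) is automatic for $r>1$. We assume nothing about the rank of $X^*$.

We measure the error on the missing entries by

$$\operatorname{Err}_i(X)=\frac1{pn}\sum_k\chi_{ik}(X_{ik}-X^*_{ik})^2,\qquad \operatorname{Err}(X)=\frac1m\sum_i\operatorname{Err}_i(X).$$

## 4 Theoretical Analysis of AIR under Adam

### 4.1 Adam learns an explicit kernel

As in Theorem 2 of [1], we first hold the matrix fixed and start from a constant $W$. Only the numbers $q_e$ matter, so the result applies equally to the row, column and block regularizers of [1].

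**Theorem 1.** *Fix $q_e\ge0$, not all zero, with $q_{ii}=0$. Put $R_0=m^{-2}\sum_eq_e$, and for $r,q>0$ define*

$$G(r)=\sum_e(r-q_e)_+,\qquad \kappa(q)=\frac1{m^2G(R_0)}+\int_{\min\{q,R_0\}}^{R_0}\frac{dr}{G(r)^2}.$$

*The sign flow of $R$ from a constant $W(0)$ is unique and satisfies*

$$\kappa(R(t))=e^{2t}\kappa(R_0),\qquad P_e(t)=G(R(t))\,\kappa\big(\max\{q_e,R(t)\}\big).\tag{3}$$

*If $q_{\min}=\min_{i\ne j}q_{ij}>0$, then $R(t)\sim G(R_0)e^{-2t}$. In that case every edge satisfies $P_e(t)=mR(t)\kappa(q_e)$ for all $t\ge\frac12\log\big(\kappa(q_{\min})/\kappa(R_0)\big)$.*

*Proof.* A sign flow exists by Proposition 1. Along any sign flow, $\dot R=-\sum_eP_e|q_e-R|<0$, so $R$ meets each value $q_e$ at most once.

Put $y_e=\exp(W_e(t)-W_e(0)+t)$ and $S=\sum_ey_e$. Then $y_e=e^{2t}$ while $q_e<R(t)$, and $y_e$ is constant afterwards. Since $\sum_eP_e(q_e-R)=0$, almost everywhere we have

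$$\dot R=-2\sum_eP_e(R-q_e)_+=-\frac{2e^{2t}G(R)}S,\qquad \dot S=2e^{2t}G'(R).$$

Hence $SG(R)$ is conserved, with value $m^2G(R_0)=1/\kappa(R_0)$. It follows that

$$\frac d{dt}\kappa(R)=-\frac{\dot R}{G(R)^2}=2e^{2t}\kappa(R_0).$$

This gives the first formula in (3), and then $y_e=\kappa(\max\{q_e,R\})/\kappa(R_0)$. Dividing by $S$ gives the second formula. These determine the flow, because $\kappa$ is strictly decreasing on $(0,R_0]$.

Finally, $R(t)\to0$. For $r\le\min\{q_{\min},R_0\}$ we have $G(r)=mr$, so $\kappa(r)-1/(m^2r)$ is constant there. The last two claims follow. ∎

Thus the kernel is flat on $q\le R(t)$, and this plateau shrinks as training proceeds. This agrees with the coarse-to-fine heatmaps in [1]. The neighbor weights stop changing at a finite time, while the regularizer continues to vanish.

Noise shifts the distance between distinct rows: $\mathbb E\|Y_i-Y_j\|^2=\rho_{ij}^2+2\sigma^2$. To see its effect, we first take

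$$q_{ij}=\rho_{ij}^2+2\sigma^2\quad(i\ne j),\qquad q_{ii}=0.\tag{4}$$

Section 4.3 removes this idealization.

**Corollary 1.** *Under (4) and Assumption 2, with $\sigma^2\le1/4$ and $m\ge K$,*

$$\kappa(q_{ij})\asymp m^{-4}\max\{\rho_{ij},h_*\}^{-(2d+2)}\qquad(i\ne j).$$

*Proof.* Since $m\sigma^2=m^2h_*^{d+2}$, Assumption 2(b) gives, for $0\le s\le1$,

$$G(2\sigma^2+s)=2m\sigma^2+\sum_e(s-\rho_e^2)_+\asymp m^2\max\{s,h_*^2\}^{1+d/2}.$$

By Assumption 2(a), $R_0-2\sigma^2\in[1/(2K),1]$. Now integrate $G^{-2}$. ∎

The tail of the kernel adapts to the dimension, and its bandwidth $h_*$ solves the classical balance $h^2=\sigma^2/(mh^d)$. The term $2m\sigma^2$ that produces this balance comes from the $m$ diagonal pairs.

### 4.2 The learned graph balances bias and variance

The balance needs no regularity assumption. For a probability vector $\nu$ on the edges, define

$$\mathcal B(\nu)=\sum_{i\ne j}\nu_{ij}\rho_{ij}^2+\sigma^2m\|\nu\|_\infty.$$

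If every row of $\nu$ sums to $1/m$, then $\mathcal B(\nu)$ bounds the mean squared error of predicting $X_i^*$ by $m\sum_j\nu_{ij}Y_j$. For an unweighted graph of average degree $D$, its second term is $\sigma^2/D$.

**Theorem 2.** *Assume (4), with arbitrary $\rho_{ij}\ge0$ and $\sigma>0$. Let $\mu$ be the probability vector on the edges proportional to $\kappa(q_e)$. Then*

$$\mathcal B(\mu)\le3\,\mathcal B(\nu)\qquad\text{for every }\nu\text{ with }m\|\nu\|_\infty\le1.$$

*The constant 3 cannot be lowered.*

*Proof.* Let $\bar q$ and $q_\nu$ be the means of $q_e$ under $\mu$ and $\nu$. Any $0<r\le\min\{q_{\min},R_0\}$ equals $R(t)$ for some $t$. By (3), the diagonal then has mass $m^2r\kappa(r)$, and the remaining mass is distributed as $\mu$. Therefore $r=(1-m^2r\kappa(r))\bar q$, which gives

$$m^2\kappa(r)=\frac1r-\frac1{\bar q},\qquad \mu_e=m\bar q\,\kappa(q_e).\tag{5}$$

Put $x=m\|\nu\|_\infty\in[\frac1{m-1},1]$. Since $m\nu_e/x\le1$, Jensen's inequality gives

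$$G(s)\ge G_\nu(s):=ms+\frac mx(s-q_\nu)_+.$$

The slope of $G_\nu$ is at most $m^2$, so $\int_{R_0}^\infty G_\nu^{-2}\ge1/(m^2G(R_0))$. Hence

$$m^2\kappa(r)\le m^2\int_r^\infty\frac{ds}{G_\nu(s)^2}=\frac1r-\frac1{(1+x)q_\nu}.$$

By (5), $\bar q\le(1+x)q_\nu$. The bias term $b=\bar q-2\sigma^2$ of $\mu$ therefore satisfies

$$b\le(1+x)(q_\nu-2\sigma^2)+2\sigma^2x\le2\mathcal B(\nu).$$

If $2\sigma^2\le R_0$, take $r=2\sigma^2$ in (5). Then $m\|\mu\|_\infty\le m^2\bar q\,\kappa(2\sigma^2)=b/(2\sigma^2)$, so $\mathcal B(\mu)\le\frac32b\le3\mathcal B(\nu)$.

If $2\sigma^2>R_0$, then $\mu$ is uniform and $R_0=(1-\frac1m)(b+2\sigma^2)$. So $b<2\sigma^2/(m-1)$, and $\mathcal B(\mu)\le3\sigma^2/(m-1)\le3\mathcal B(\nu)$.

For sharpness, take $m-1$ identical rows and one row at squared distance $\sigma^2$ from them. Then $R_0=2\sigma^2(1-m^{-2})$, so $\mu$ is uniform and $\mathcal B(\mu)\sim3\sigma^2/m$. The uniform graph on the identical rows has $\mathcal B(\nu)\sim\sigma^2/m$. ∎

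### 4.3 Joint training attains the minimax rate

In actual training, the distances $q_e$ fluctuate with the noise and depend on the entries being imputed. The graph in turn depends on the noise that it must average. The next theorem accounts for both effects.

**Theorem 3.** *There are $p_0,C>0$, depending only on $d$ and $K$, with the following property. Let Assumptions 1 and 2 hold with $p\le p_0$, let $0<\lambda\le1/n$, and suppose that*

$$p\,\min\{mh_*^d,\ \sqrt n\,h_*^2\}\ge C\log^2(mn).\tag{6}$$

*With probability at least $1-1/(mn)$, every sign flow of (1) with $X(0)\in[0,1]^{m\times n}$ and $\|W(0)\|_\infty\le1$ has a time $t_*\le C\log(m/\sigma^2)$ such that*

$$\pi(t)=\pi(t_*)\quad\text{and}\quad\max_i\operatorname{Err}_i(X(t))\le C\Big(\frac{\sigma^2}m\Big)^{\frac2{d+2}}\qquad\text{for all }t\ge t_*.$$

*Moreover, $R(t)=O(e^{-2t})$ as $t\to\infty$.*

*Proof.* See Appendix B. ∎

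The bound holds for every row and has no logarithmic factor. The range of $\lambda$ includes the choice $(Y_{\max}-Y_{\min})/(mn)$ made in [1]. Condition (6) requires that neighborhoods of radius $h_*$ contain enough rows, and that distances of size $h_*$ can be resolved. For fixed $p$ and $\sigma$, it holds for all large square matrices when $d>2$. Smaller $d$ requires longer rows.

**Proposition 2.** *For each integer $d\ge1$ there are $K,\sigma,c>0$ with the following property. Let $m$ be a large $d$-th power, $n\ge4d$ and $0<p<1$. Every estimator has $\mathbb E\operatorname{Err}\ge ch_*^2$ on some instance satisfying Assumptions 1 and 2.*

*Proof.* This is the standard Assouad construction [4]. Index the rows by a regular grid $u_1,\dots,u_m$ in $[0,1]^d$. In the first $\lceil n/2\rceil$ columns, let $X^*_{ik}$ be $\frac14$ plus half a coordinate of $u_i$, cycling through the coordinates. Divide $[0,1]^d$ into equal cubes $Q$ of side $\asymp h_*$. In the other columns set

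$$X^*_{ik}=\tfrac12+a\,s_{Qk}\operatorname{dist}(u_i,\partial Q)\qquad(u_i\in Q),$$

with signs $s_{Qk}$ and a small constant $a$. Then $\rho_{ij}\asymp|u_i-u_j|$, so Assumption 2 holds.

Add noise with density $4\cos^2(2\pi x)$ on $[-\frac14,\frac14]$. The square root of this density is Lipschitz. Flipping one sign therefore changes the law of $Y$ by squared Hellinger distance $O(a^2mh_*^{d+2})=O(a^2)$. For small $a$, the total variation distance is at most $1/2$.

Draw the signs uniformly and condition on $\chi$. Each missing entry in these columns then has expected squared error at least $c\,a^2\operatorname{dist}(u_i,\partial Q)^2$. Summing and averaging over $\chi$ proves the claim. ∎

### 4.4 Gradient flow fails at every stopping time

**Theorem 4.** *Let Assumptions 1 and 2(a) hold with $p\le1/2$, and let $0<\lambda\le1/n$. There are $c,C>0$, depending only on $\sigma,p,K$, such that the following holds when $\min\{m,n\}\ge C\log(mn)$. With probability at least $1-1/(mn)$, the gradient flow of (1) from $X(0)=0$, $W(0)=0$ satisfies*

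$$\operatorname{Err}(X(t))\ge c\qquad\text{for all }t\ge0.$$

*Proof.* See Appendix C. ∎

Theorem 3 covers this initialization. With the same data, loss and starting point, Adam therefore attains the optimal rate, while no stopping rule makes gradient flow consistent.

## 5 Conclusion

In the small-step limit, Adam makes AIR select its own kernel and bandwidth. The diagonal entries of the softmax act as a variance penalty, and they stop the refinement of the graph at the right scale. This gives a mechanism for the absence of over-fitting reported in [1].

Theorem 3 is limited to depth one, the row regularizer, equal noise variances and a small constant missing rate. We have not quantified how small the learning rate must be. Joint training with deep factorizations, both regularizers or high missing rates remains open.

## Appendix A. A Brief Review of Adam and Its Small-Step Limit

Fix a coordinate with gradients $g_N$, and put $g_N=0$ for $N\le0$. Adam forms

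$$u_N=(1-\beta_1)\sum_{i\ge0}\beta_1^ig_{N-i},\qquad v_N=(1-\beta_2)\sum_{i\ge0}\beta_2^ig_{N-i}^2,$$

and moves by $-\eta\Delta_N$, where

$$\Delta_N=\frac{u_N/(1-\beta_1^N)}{\sqrt{v_N/(1-\beta_2^N)}+\epsilon}.$$

*Proof of Proposition 1.* Jensen's inequality gives

$$u_N^2\le(1-\beta_1)\sum_{i\geq 0}\beta_1^ig_{N-i}^2\le\frac{1-\beta_1}{1-\beta_2}v_N.$$

So the $\Delta_N$ are uniformly bounded, and the Arzelà–Ascoli theorem gives a locally uniform subsequential limit $x(t)$.

For the speed bound we follow [11]. Put $z_N=v_N+\epsilon^2$. Substitute $g_N^2\le(z_N-\beta_2z_{N-1})/(1-\beta_2)$ into the first inequality above. With $\gamma=(1-\beta_1)(\beta_2-\beta_1)/(1-\beta_2)\ge0$, this yields

$$\frac{u_N^2}{z_N}\le1+\gamma\sum_{i\ge1}\beta_1^{i-1}\Big(1-\frac{z_{N-i}}{z_N}\Big)\le1+\gamma\sum_{i\ge1}\beta_1^{i-1}\log\frac{z_N}{z_{N-i}}.$$

Sum over $J$ consecutive steps in a bounded time interval. The logarithms telescope, and $\epsilon^2\le z_N\le O(1)$. Using $|y|\le(1+y^2)/2$, we get $\sum|\Delta_N|\le J+O(1+\log(1/\epsilon))$, where the bias correction contributes $O(1)$. After multiplying by $\eta$, we see that the limit is 1-Lipschitz.

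Finally, suppose that $t>0$ and $g=\partial_a\mathcal L(x(t))\ne0$. At $N=\lceil t/\eta\rceil$ we have $u_N\to g$ and $v_N\to g^2$, so $\Delta_N\to\operatorname{sign}g$. Dominated convergence on the open set of such times completes the proof. ∎

## Appendix B. Proof of Theorem 3

We show that a localized graph gives accurate imputations and distances, and that accurate distances keep the graph localized. Throughout, $p\le1/4$ and the constant in (6) is sufficiently large.

### B.1 Estimates that hold for all localized graphs

Define

$$\zeta_{ik}=(1-\chi_{ik})(Y_{ik}-X^*_{ik}),\qquad F_{ij}=X_j^*-X_i^*+\zeta_j,\qquad q_0=2(1-p)\sigma^2.$$

For a path $\gamma=(j_0,\dots,j_J)$ of rows, let $I_{\gamma k}=\chi_{j_0k}\cdots\chi_{j_{J-1}k}(1-\chi_{j_Jk})$. Put $J_0=\lceil\log n\rceil$. Each quantity in the following table is an average of $n$ independent terms bounded by an absolute constant.

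| Average | Expectation |
|---|---|
| $\frac1n\sum_k\chi_{ik}$ | $p$ |
| $\Vert X_i^*-X_j^*+\zeta_i-\zeta_j\Vert^2$, for $i\ne j$ | $\rho_{ij}^2+q_0$ |
| $\langle\chi_i\odot F_{ij},F_{ij'}\rangle$, for $j,j'\ne i$ | $p\langle X_j^*-X_i^*,X_{j'}^*-X_i^*\rangle+p(1-p)\sigma^2\mathbf 1_{j=j'}$ |
| $\frac1n\sum_kI_{\gamma k}\big[\zeta_{ik}(Y_{j_Jk}-X^*_{j_0k})-\sigma^2\mathbf 1_{j_J=i}\big]$, for $1\le J\le J_0$ | $0$ |

There are $O(m^{J_0+2})$ such averages. Let $\mathcal E$ be the event that all of them are within $\delta_0=C_0\log(mn)/\sqrt n$ of their expectations, and that

$$\sum_{j:\rho_{ij}\le r}\chi_{jk}\le2pN_i(r)\qquad\text{for all }i,k\text{ and }r\ge h_*.\tag{7}$$

Here $C_0$ is a large absolute constant. Condition (7) involves at most $m^2n$ distinct sums. By the Chernoff bound, each fails with probability at most $\exp(-pmh_*^d/(3K))$. Together with Hoeffding's inequality and (6), this gives $\Pr(\mathcal E)\ge1-1/(mn)$.

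We work on $\mathcal E$ from now on. By (6),

$$\lambda\le1/n\le J_0\delta_0\le ph_*^2,\qquad \lambda\le1/200,\qquad N_i(h_*)\ge2.\tag{8}$$

Every column has an observed entry by (7). Hence $\mathcal L(\cdot,W)$ has a unique minimizer $\widehat X$, which depends smoothly on $W$. Its entries lie in $[0,1]$, since clipping does not increase the loss.

Call $\pi$ *$(M,\ell)$-local* if $h_*\le\ell\le1$ and, for all $i$,

$$\max_j\pi_{ij}\le\frac M{m\ell^d},\qquad \sum_j\pi_{ij}\rho_{ij}^2\le M\ell^2.$$

This implies $\sigma^2\|\pi\|_\infty\le M\ell^2$.

**Lemma 1.** *For each $M\ge1$ there are $p_M,C_M>0$, depending only on $M,d,K$, with the following property. If $p\le p_M$, then every $W$ whose neighbor weights are $(M,\ell)$-local satisfies*

1. $\sum_j\pi_{ij}\chi_{jk}\le\frac14$ *for all* $i,k$;
2. $\operatorname{Err}_i(\widehat X)\le C_M\ell^2$ *for all* $i$;
3. $|q_e(\widehat X)-q_0-\rho_e^2|\le\frac18(\rho_e^2+\ell^2)$ *for every edge* $e$.

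*Proof.* *Part 1.* Split the sum at radius $\sqrt{8M}\,\ell$. Markov's inequality and (7) bound it by $\frac18+2pKM(8M)^{d/2}$, which is at most $\frac14$ for small $p$.

*Part 2.* Let $H$ equal $Y$ on the observed entries and satisfy $H_{ik}=\sum_j\pi_{ij}H_{jk}$ on the missing ones. By (2), $\widehat X$ satisfies the same equations on the missing entries and is within $2\lambda$ of $Y$ elsewhere. The maximum principle gives $\|\widehat X-H\|_\infty\le2\lambda$.

Write $H=X^*+\zeta+D$. Then $D$ is supported on the missing entries, and

$$D_i=\chi_i\odot\sum_j\pi_{ij}(F_{ij}+D_j).$$

Part 1 and Cauchy–Schwarz give $\|\sum_j\pi_{ij}D_j\|\le\frac12\max_j\|D_j\|$. The third row of the table gives

$$\Big\|\chi_i\odot\sum_j\pi_{ij}F_{ij}\Big\|^2\le p\sum_j\pi_{ij}\rho_{ij}^2+p\sigma^2\|\pi\|_\infty+\delta_0\le3Mp\ell^2.$$

Thus $\max_i\|D_i\|^2\le12Mp\ell^2$. With (8), this proves part 2.

*Part 3.* We must control the correlation between the noise and the imputations. A missing entry $H_{jk}$ is the expected value of $Y$ at the first row observed in column $k$ that is reached by the random walk $\pi$ from $j$. Therefore

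$$D_{jk}=\sum_{\gamma:\,j_0=j}\pi_\gamma I_{\gamma k}(Y_{j_Jk}-X^*_{jk}),\qquad \pi_\gamma=\pi_{j_0j_1}\cdots\pi_{j_{J-1}j_J}.$$

By part 1, paths longer than $J_0$ contribute at most $4^{-J_0}\le1/n$. For each fixed length, the weights $\pi_\gamma$ sum to 1. Part 1 also gives

$$\sum_{\gamma:\,j_0=j,\ j_J=i}\pi_\gamma I_{\gamma k}\le\chi_{jk}\sum_{J\ge1}4^{-(J-1)}\|\pi\|_\infty=\tfrac43\chi_{jk}\|\pi\|_\infty.$$

The first and last rows of the table now yield

$$|\langle\zeta_i,D_j\rangle|\le\frac1n+J_0\delta_0+\frac83p\sigma^2\|\pi\|_\infty\le5Mp\ell^2.$$

Expand $q_{ij}(H)=\|(X_i^*-X_j^*+\zeta_i-\zeta_j)+(D_i-D_j)\|^2$. Use the second row of the table, the bounds on $D$, and $\|\widehat X-H\|_\infty\le2\lambda$. The result is

$$|q_e(\widehat X)-q_0-\rho_e^2|\le C_M\big(\sqrt p\,\rho_e\ell+p\ell^2\big).$$

This proves part 3 for small $p$. ∎

The event $\mathcal E$ does not depend on $W$, so Lemma 1 applies to graphs learned from the data.

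### B.2 The matrix follows the graph exactly

Fix a sign flow as in Theorem 3, and let $\widehat X(t)$ be the minimizer for $W(t)$.

**Lemma 2.** *Suppose that $\sum_j\pi_{ij}(t)\chi_{jk}\le\frac14$ for all $i,k$ and $t\in[0,T]$. Then $X(t)=\widehat X(t)$ for $4\le t\le T$.*

*Proof.* We first bound $v=\|\frac d{dt}\widehat X\|_\infty$. For fixed $i$, $\pi_{ij}$ is proportional to $e^{W_{ij}}+e^{W_{ji}}$, whose logarithmic derivative lies in $[-1,1]$. So $\sum_j\dot\pi_{ij}\widehat X_{jk}$ is the covariance of a variable in $[-1,1]$ and a variable in $[0,1]$. Its absolute value is at most $\frac12$.

On an observed entry,

$$\widehat X_{ik}=Y_{ik}+b_i\Big(\sum_j\pi_{ij}\widehat X_{jk}-Y_{ik}\Big),\qquad b_i=\frac{2\lambda a_i}{1+2\lambda a_i}.$$

Since $b_i\le2\lambda$ and $|\dot b_i|\le4\lambda$, its speed is at most $5\lambda+2\lambda v$. A missing entry then has speed at most $\frac12+\frac14v+5\lambda+2\lambda v$. As $\lambda\le1/200$, we get $v\le\frac34$.

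Let $E=X-\widehat X$ and $\varphi=\max_{i,k}E_{ik}$. For almost every $t$, we have $\dot\varphi=\dot E_{ik}$ at every maximizing entry. By (2),

$$\frac{\partial\mathcal L}{\partial X_{ik}}=(1-\chi_{ik})E_{ik}+2\lambda a_i\Big(E_{ik}-\sum_j\pi_{ij}E_{jk}\Big).$$

Suppose that $\varphi>0$, and take a column containing a maximizing entry. If that column of $E$ is not constant, the derivative above is positive at this entry. If it is constant, the derivative is positive at an observed entry of the column. In both cases $\dot\varphi\le-1+\frac34$.

The same argument applies to $-E$. Since $\|E(0)\|_\infty\le1$, we obtain $\|E(t)\|_\infty\le(1-t/4)_+$. ∎

### B.3 Accurate distances keep the graph localized

Put $w_e(t)=\exp(W_e(t)-t-1)$. These weights lie in $[e^{-10},1]$ for $t\le4$. Almost everywhere,

$$-2w_e\le\dot w_e\le0,\qquad \dot w_e=0\ \text{ if }q_e<R,\qquad \dot w_e=-2w_e\ \text{ if }q_e>R.\tag{9}$$

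For $t\ge4$, define

$$Z=\sum_ew_e,\qquad h(t)^2=\frac1Z\sum_ew_e\rho_e^2,\qquad \ell(t)=\min_{4\le s\le t}h(s).$$

Assumption 2(a) gives $h(4)\ge e^{-5}K^{-1/2}$. Call a time *ordered* if every pair $e$ satisfies

$$\rho_e\le h/2\ \Longrightarrow\ q_e<R,\qquad\qquad \rho_e\ge2h\ \Longrightarrow\ q_e>R.$$

**Lemma 3.** *There is $M_0\ge2e^{10}$, depending only on $d,K$, with the following property. Suppose that all times in $[4,t)$ are ordered and that $\ell=\ell(t)\ge4h_*$. Then $\pi(t)$ is $(M_0,\ell)$-local, $w_e(t)\ge e^{-10}$ whenever $\rho_e\le\ell/2$, and*

$$Z(t)\ge\frac{m^2\ell^d}{M_0},\qquad \sum_ew_e(t)(\rho_e^2+\ell^2)\le M_0m^2\ell^{d+2}.\tag{10}$$

*Proof.* Let $\omega(r)=\exp\big(-2\,|\{s\in[4,t]:h(s)<r\}|\big)$, where $|\cdot|$ is Lebesgue measure. This function is nonincreasing and equals 1 on $[0,\ell]$. Since the times are ordered, (9) gives

$$e^{-10}\omega(2\rho_e)\le w_e(t)\le\omega(\rho_e/2).\tag{11}$$

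In particular, $w_e(t)\ge e^{-10}$ for $\rho_e\le\ell/2$. With (8), this gives

$$\sum_{j\ne i}w_{ij}(t)\ge cm\ell^d\qquad\text{for every }i.\tag{12}$$

This proves the first bound in (10). Since $w_e\le1$, it also gives $\pi_{ij}\le C/(m\ell^d)$.

Choose $s\le t$ with $h(s)=\ell$. By Markov's inequality, $Z(s)\le\frac43\sum_iN_i(2\ell)\le Cm^2\ell^d$. The weights are nonincreasing, so the sum in (10) is at most $2\ell^2Z(s)$. This proves the second bound in (10).

It remains to transfer that bound to each row. By (9), $\frac d{ds}\log h\ge-1$. For $\ell\le r<r'\le h(4)$, the function $h$ therefore spends time at least $\log(r'/r)$ in $(r,r')$. So $r^2\omega(r)$ is nonincreasing on $[\ell,h(4)]$. Consequently

$$\psi(r)=\min\{\max\{r,\ell\},h(4)\}^2\,\omega(r)$$

is nonincreasing on $[0,\infty)$ and constant on $[0,\ell]$. By (11) and $h(4)\ge c$,

$$c\,\psi(2\rho_e)\le w_e(t)(\rho_e^2+\ell^2)\le C\psi(\rho_e/2).$$

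Each nonempty set $\{\psi>y\}$ is an interval from $0$ to some $r\ge\ell$. For such $r$, Assumption 2(b) gives $N_i(2r)\le K^28^dN_{i'}(r/4)$ for all $i,i'$. Integrating over $y$ and averaging over $i'$, we get

$$\sum_j(w_{ij}+w_{ji})\rho_{ij}^2\le C\sum_j\psi(\rho_{ij}/2)\le\frac Cm\sum_e\psi(2\rho_e)\le Cm\ell^{d+2}.$$

The last step uses (10). Dividing by (12) gives $\sum_j\pi_{ij}\rho_{ij}^2\le C\ell^2$. ∎

### B.4 Completion of the proof

Choose $B\ge4$ with $B^{d+2}\ge16M_0$, and set

$$\ell_1=Bh_*,\qquad \tau=2e^{10}M_0B^{d+2}+1,\qquad M=e^{2\tau}M_0,\qquad p_0=\min\{p_M,1/4\}.$$

Since $h_*^2=\sigma^2/(mh_*^d)$, condition (6) ensures that $\ell_1<h(4)$ and $\ell_1^2\le\sigma^2/2$. For $t\le4$, $\pi(t)$ is $(M_0,1)$-local. We will use the identity

$$\sum_ew_e(q_e-R)_+=\sum_ew_e(R-q_e)_+,\tag{13}$$

which holds because $R$ is the weighted mean of the $q_e$.

**Step 1: the scale decreases to $\ell_1$.** Let $t_1\in(4,\infty]$ be the first time with $h=\ell_1$. We claim that every finite time in $[4,t_1]$ is ordered.

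The times that are not ordered form a closed set. Suppose that its first element is $t\le t_1$. Lemma 3 applies at all times in $[4,t]$. Lemmas 1 and 2 then give $X(t)=\widehat X(t)$ and, for every edge,

$$|q_e-q_0-\rho_e^2|\le\tfrac18(\rho_e^2+h^2).\tag{14}$$

By (10) and the choice of $B$,

$$\frac{q_0\sum_iw_{ii}}Z\le\frac{2M_0h_*^{d+2}}{\ell^d}\le\frac{h^2}8.$$

Averaging (14) with the weights $w_e/Z$ now yields

$$\tfrac58h^2\le R-q_0\le\tfrac54h^2.\tag{15}$$

Every pair with $\rho_e\le h/2$ has $q_e-q_0\le\frac{13}{32}h^2$. Every pair with $\rho_e\ge2h$ has $q_e-q_0\ge\frac{27}8h^2$. So $t$ is ordered, a contradiction.

Thus (14) and (15) hold throughout this step. They imply $q_e-R\le2\rho_e^2$ for all $e$, and $R-q_e\ge\frac7{32}h^2$ when $\rho_e\le\ell/2$. By (9), (13) and Lemma 3,

$$\frac d{dt}\sum_ew_e\rho_e^2\le-\sum_ew_e(R-q_e)_+\le-c\,h^2m^2\ell^d\le-c'\sum_ew_e\rho_e^2.$$

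The last inequality uses $Z\le M_0m^2\ell^d$, which follows from (10). The sum $\sum_ew_e\rho_e^2=h^2Z$ starts at most at $m^2$. Until time $t_1$ it is at least $m^2\ell_1^{d+2}/M_0\ge m\sigma^2$. Hence $t_1\le C\log(m/\sigma^2)$.

**Step 2: the diagonal pulls $R$ below every edge.** On $[t_1,t_1+\tau]$, each weight changes by a factor in $[e^{-2\tau},1]$. So $\pi$ is $(M,\ell_1)$-local there, and Lemmas 1 and 2 continue to apply.

Suppose that $R>q_0-\ell_1^2$ on this whole interval. Then $R>\sigma^2/2$, so the diagonal weights stay constant and at least $e^{-10}$. Lemma 1 gives $q_e-R\le2(\rho_e^2+\ell_1^2)$. Let $\Phi=\sum_ew_e(\rho_e^2+\ell_1^2)$. By (9) and (13),

$$\dot\Phi\le-\sum_ew_e(R-q_e)_+\le-R\sum_iw_{ii}\le-\tfrac12e^{-10}m\sigma^2.$$

But $\Phi(t_1)\le M_0B^{d+2}m\sigma^2$ by (10), so $\Phi(t_1+\tau)<0$. This is impossible. Hence some $t_*\in[t_1,t_1+\tau]$ satisfies $R(t_*)\le q_0-\ell_1^2$.

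**Step 3: the neighbor weights never change again.** At time $t_*$, every edge has $q_e\ge q_0-\ell_1^2/8>R$. Suppose that $t>t_*$ is the first time at which some edge has $q_e\le R$.

On $[t_*,t]$, all edge weights decay at the same rate, so $\pi$ is constant. Lemmas 1 and 2 therefore give $q_e(t)\ge q_0-\ell_1^2/8$ for every edge. On the other hand, the data term of (1) at time $t_*$ is at most $2\lambda^2n\sum_ia_i^2\le4\lambda^2n$. Since the loss is nonincreasing, (8) gives

$$R(t)\le R(t_*)+4\lambda\le q_0-\ell_1^2/2.$$

This is a contradiction.

So for all $t\ge t_*$, the neighbor weights are constant and $(M,\ell_1)$-local, and $X(t)=\widehat X(t)$. Lemma 1 gives $\operatorname{Err}_i(X(t))\le C_MB^2h_*^2$. The diagonal weights are constant and the edge weights decay as $e^{-2t}$, so $R(t)=O(e^{-2t})$. ∎

## Appendix C. Proof of Theorem 4

Put $\Gamma=16/\sigma^2$ and $\alpha=1/(128K\Gamma^2)$. Let $v_k\le\frac14$ be the empirical variance of column $k$ of $X^*$. By Assumption 2(a), the mean of the $v_k$ is at least $1/(2K)$. So at least $n/K$ columns have $v_k\ge1/(4K)$. Call them *spread*.

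In a spread column, let $z_k$ be the $\lceil\alpha m\rceil$-th largest entry. Fewer than $\alpha m$ entries exceed $z_k$, so

$$v_k\le\frac1m\sum_j|X^*_{jk}-z_k|\le\alpha+\frac1m\sum_j(z_k-X^*_{jk})_+.$$

The last average, and hence $z_k$, is at least $1/(8K)$.

Let $\varepsilon>0$ be a small constant, chosen at the end in terms of $\sigma,p,K$. For large $C$, Hoeffding's inequality gives all of the following with the required probability.

- For $i\ne j$, we have $|\langle\zeta_i,\zeta_j\rangle|\le\varepsilon$ and $\|(1-\chi_i)\odot(1-\chi_j)\odot(Y_i-Y_j)\|\ge\sigma/2$, with $\zeta$ as in Appendix B.
- Every column has at least $m/4$ observed entries.
- Every spread column satisfies $\frac1m\sum_j(1-\chi_{jk})(z_k-X^*_{jk})_+\ge1/(32K)$.
- Every spread column has at least $p\alpha m/2$ missing entries with $X^*_{jk}\ge z_k$.

**The graph never localizes.** Given $W(t)$, the equation for $X$ is linear with nonnegative off-diagonal coefficients, so it obeys the comparison principle. With $f=1-e^{-t}$, this gives $0\le X_{ik}\le f$. Variation of constants then gives $|X_{ik}-fY_{ik}|\le2\lambda f$ on observed entries. As $\lambda\le1/n$ is small, every edge satisfies $f^2/\Gamma\le q_e\le f^2$.

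By (2), $\frac d{dt}e^{-W_e}=\lambda n(q_e-R)/\sum_{e'}e^{W_{e'}}$. Subtracting the equation for a diagonal pair gives

$$e^{-W_e(t)}=e^{-W_{11}(t)}+\lambda n\int_0^t\frac{q_e(s)\,ds}{\sum_{e'}e^{W_{e'}(s)}}.$$

Any two edge weights therefore have ratio at most $\Gamma$. At all times,

$$\frac1{\Gamma m}\le\pi_{ij}\le\frac{2\Gamma}m\qquad(i\ne j).\tag{16}$$

Write $X=U+V$, where $U$ and $V$ solve the same linear equation from zero, with data $X^*$ and $\zeta$ respectively. As above, observed entries satisfy $U_{ik}\le X^*_{ik}+2\lambda$ and $|V_{ik}-f\zeta_{ik}|\le4\lambda$.

**The noise part is small.** The vector $\chi_i\odot V_i(t)$ is a weighted integral, of total weight at most 1, of $\chi_i\odot\sum_j\pi_{ij}(s)V_j(s)$ over $s\le t$. For a missing entry, (16) gives $\sum_j\pi_{ij}\chi_{jk}\le1-1/(4\Gamma)$. Let $\xi=\sup_t\max_i\|\chi_i\odot V_i(t)\|$, which is at most 1 by comparison. Cauchy–Schwarz yields

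$$\xi\le\sqrt{2\Gamma/m+\varepsilon}+4\lambda+\sqrt{1-1/(4\Gamma)}\;\xi.$$

Thus $\xi\le8\Gamma\big(\sqrt{2\Gamma/m+\varepsilon}+4\lambda\big)$.

**The signal part is biased.** Fix a spread column $k$. As long as its missing entries of $U$ are at most $z_k$, (16) shows that every missing $(i,k)$ satisfies

$$\sum_j\pi_{ij}U_{jk}\le z_k+2\lambda+2\Gamma\alpha-\frac1{32K\Gamma}<z_k-\alpha.$$

These entries start at $0<z_k-\alpha$, and each moves toward the left side of this inequality. So none of them reaches $z_k-\alpha$. Counting the missing entries with $X^*_{ik}\ge z_k$, we obtain

$$\operatorname{Err}(U(t))\ge\frac{\alpha^3}{2K}\qquad\text{for all }t\ge0.$$

Choose $\varepsilon$ small and then $C$ large, so that $\xi^2/p\le\alpha^3/(8K)$. The triangle inequality gives $\operatorname{Err}(X(t))\ge\alpha^3/(8K)$ for all $t\ge0$. ∎
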